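# The Laws of Change in Abstract Argumentation: Representation Theorems and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many laws relate the extensions of an argumentation framework before and after a change. We ask for a complete list. Fix a finite pool of arguments and attacks that may be added or removed, and call *operator* a table that prescribes the extensions for every subset of the pool. We characterize the operators produced by a single finite framework, which may contain further arguments that are never accepted. Three postulates are necessary and sufficient under the stable semantics, and four under the preferred semantics. They can be checked in time polynomial in the size of the table. Under the grounded semantics, the same recognition problem is NP-complete.

We also settle the case of *histories*, which record the extensions along one sequence of argument additions. Recognition is polynomial for up to three additions under the stable semantics and up to two under the preferred semantics, and it is NP-complete for every larger fixed number. Under the grounded semantics, it is polynomial for every fixed number of additions and NP-complete when this number is unbounded.

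## 1. Introduction

In the theory of Dung (1995), a debate is a directed graph of arguments and attacks, and its outcome is a set of extensions. Since debates evolve, one wants to know how the outcome responds when the graph changes. Cayrol, Dupin de Saint-Cyr, and Lagasquie-Schiex (2010) distinguished four operations: adding or removing an argument, and adding or removing an attack. They classified the effects of a change (conservative, decisive, destructive, and so on), and gave necessary or sufficient conditions for these effects when one argument is added. They observed that the postulates of belief revision do not fit this setting, so that different principles are needed. They left the other three operations, and iterated change, for later study.

This raises a question of completeness. *Which principles capture exactly the ways in which extensions can respond to these operations?* An answer is a representation theorem: a list of postulates on outcomes that every attack graph satisfies, and such that every behaviour satisfying them comes from an attack graph.

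Studying one change at a time cannot answer the question, because different changes constrain each other. For instance, two additions that are separately conservative can be jointly destructive under the grounded semantics. The same outcomes are impossible under the preferred semantics, although each individual step is possible (Example 1).

We consider finite frameworks under the stable, preferred and grounded semantics. As is usual in work on realizability, a framework may contain arguments that are never accepted. Our results are the following.

- Under the stable and preferred semantics, we prove representation theorems that cover all four operations and all their combinations, over any finite pool of changes. The postulates can be checked in polynomial time from the table of outcomes.
- Under the grounded semantics, no list of postulates with these properties exists unless P = NP. So the semantics that is simplest for a single framework is the only one of the three whose operators are hard to recognize.
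- When only one sequence of argument additions is observed, recognition is NP-hard under all three semantics. We determine exactly how many additions this takes.

Section 2 fixes the terminology. Section 3 defines change tables and the information they reveal about attacks. Section 4 states the main results, and Section 5 compares them with earlier work. The proofs are in Appendix A.

## 2. Basic Concepts in Argumentation Frameworks

**Definition 1 (Framework)** *A framework is a pair $G=\langle A,R\rangle$, where $A$ is a finite, possibly empty, set of arguments and $R\subseteq A\times A$. We say that $a$ attacks $b$ if $(a,b)\in R$. A set attacks $b$, or is attacked by $b$, if one of its members does, or is.*

A set $S\subseteq A$ is *conflict-free* if it attacks none of its members. It *defends* $a$ if it attacks every attacker of $a$. We write $\mathcal F(S)$ for the set of arguments defended by $S$.

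**Definition 2 (Semantics)** *A conflict-free set $S$ is admissible if $S\subseteq\mathcal F(S)$, and it is a stable extension if it attacks every argument outside $S$. The preferred extensions are the maximal admissible sets. The grounded extension is the least fixed point of $\mathcal F$.*

We use the following standard facts (Dung, 1995). Every admissible set is included in a preferred extension. A conflict-free union of admissible sets is admissible. Distinct stable extensions are incomparable. The grounded extension is conflict-free and equals $\bigcup_i\mathcal F^i(\varnothing)$.

## 3. Change in Argumentation

### 3.1 Definition

**Definition 3 (Change table)** *A change table consists of:*

- *a finite set $B$ of named arguments;*
- *a set $V\subseteq B$ of optional arguments and a set $I\subseteq B\times B$ of optional attacks;*
- *a non-empty family of subsets of $V\cup I$, called states;*
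- *for each state $s$, a family $\mathbf E(s)$ of subsets of $B_s=B\setminus(V\setminus s)$.*

*A set is listed if it belongs to $\mathbf E(s)$ for some state $s$.*

A state says which optional arguments and attacks are present, and $\mathbf E(s)$ is the outcome prescribed for it.

**Definition 4 (Realization)** *A framework $G=\langle A,R\rangle$ is suitable for a table if $B\subseteq A$, $R\cap I=\varnothing$, and no member of $V$ attacks itself. The attacks in $R$ are called fixed, and the arguments in $A\setminus B$ auxiliary.*

*The framework $G_s$ is obtained from $G$ by adding the attacks in $s\cap I$, and then removing the arguments in $V\setminus s$ together with their attacks.*

*A suitable $G$ realizes the table under a semantics if, for every state $s$, the set of extensions of $G_s$ is $\mathbf E(s)$.*

Extensions are matched exactly, so an auxiliary argument belongs to no extension at any state of the table. The ban on self-attacks in $V$ follows the definition of argument addition of Cayrol et al. (2010). Unlike them, we also allow the trivial addition of an isolated argument.

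We write $R|_B$ for $R\cap(B\times B)$. If $\langle B,Q\rangle$ is suitable, we abbreviate $\langle B,Q\rangle_s$ to $Q_s$.

**Definition 5 (Operator, history)** *A table is an operator if every subset of $V\cup I$ is a state. It is a history of length $k\ge1$ if $I=\varnothing$, $V=\{z_1,\dots,z_k\}$, and the states are the sets $\{z_1,\dots,z_t\}$ for $0\le t\le k$.*

An operator describes the response to every combination of the available changes, whereas a history describes one debate. For a history, we call $t$ a *stage* and write $\mathbf E_t$, $G_t$ and $Q_t$. In all complexity statements, the input lists $B$, $V$, $I$, every state and every prescribed extension explicitly.

### 3.2 Attacks Compatible with a Table

An *elementary change* is an ordered pair $(s,s')$ of states that differ in exactly one element. This covers the four operations of Cayrol et al. The change *concerns* $b$ if that element is $b$ or is an attack with endpoint $b$. A set is *lost* in the change if it belongs to $\mathbf E(s)\setminus\mathbf E(s')$.

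**Definition 6 (Candidate attacks)** *Let $C$ be the set of pairs $(a,b)\in(B\times B)\setminus I$, other than the pairs $(v,v)$ with $v\in V$, such that:*

- *no listed set contains both $a$ and $b$;*
- *no set containing $a$ is lost in an elementary change that concerns $b$.*

The second condition reflects the fact that a stable or preferred extension with a fixed attack on $b$ is unaffected by changes that concern $b$. Under the preferred semantics, we must also discard the attacks to which some extension could not reply.

**Definition 7 (Answerable attacks)** *A relation $Q\subseteq C$ is answerable if, whenever $a\in S\in\mathbf E(s)$, $b\in B_s$ and $(b,a)\in Q$, the set $S$ attacks $b$ in $Q_s$. Let $D$ be the largest answerable relation.*

A union of answerable relations is answerable. So every subset of $C$ has a largest answerable subset, which is found in polynomial time by repeatedly deleting offending pairs. Both $C$ and $D$ depend on the table alone.

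**Proposition 1** *If $\langle A,R\rangle$ realizes a table under the stable semantics, then $R|_B\subseteq C$. If it does so under the preferred semantics, then $R|_B\subseteq D$.*

## 4. Characterizing Change under Stable, Preferred or Grounded Semantics

### 4.1 Operators under the Stable Semantics

**Theorem 1** *An operator is realizable under the stable semantics iff it satisfies the following postulates.*

- **(S1) Justification.** *Every member of $\mathbf E(s)$ is a stable extension of $C_s$.*
- **(S2) Inertia.** *If $(s,s')$ is an elementary change and $S\in\mathbf E(s)$ is a stable extension of $C_{s'}$, then $S\in\mathbf E(s')$.*
- **(S3) Growth.** *If $S$ is listed, $b\in B$, and $S\cup\{b\}$ is conflict-free in $\langle B,C\rangle$, then $S\cup\{b\}$ is listed.*

*These postulates can be checked in polynomial time.*

When only arguments are optional, (S1) says that each argument present but outside an extension has a candidate attacker inside it. Given (S1), postulate (S2) then says only that an extension survives the removal of an argument that it does not contain.

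### 4.2 Operators under the Preferred Semantics

A preferred extension may shrink instead of disappearing, and extensions of different states may combine. The postulates must control both phenomena.

**Theorem 2** *An operator is realizable under the preferred semantics iff it satisfies the following postulates.*

- **(P1) Justification.** *Every $\mathbf E(s)$ is a non-empty family of pairwise incomparable sets that are admissible in $D_s$.*
- **(P2) Combination.** *If the union of two listed sets is conflict-free in $\langle B,D\rangle$, then it is included in a listed set.*
- **(P3) Majority.** *For all listed sets $T_1,T_2,T_3$, some listed set includes every listed set that is included in $T_i$ for at least two indices $i$.*
- **(P4) Persistence.** *If a union of listed sets is included in a listed set and is admissible in $D_s$, then it is included in a member of $\mathbf E(s)$.*

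*These postulates can be checked in polynomial time.*

Postulate (P4) is a conditional form of the Monotony property of Cayrol et al. (2010). It specifies which parts of an extension must reappear in another state.

**Example 1** Let $B=\{a,b,z_1,z_2\}$, $V=\{z_1,z_2\}$ and $I=\varnothing$. Prescribe the unique extension $\{a,b\}$ at the states $\varnothing$, $\{z_1\}$ and $\{z_2\}$. At the state $V$, prescribe no extension under the stable semantics, and only the empty extension under the other two. Each of the four additions is realizable on its own.

The set $\{a,b\}$ is lost in a change that concerns $z_1$ and in one that concerns $z_2$. So $C$ has no pair from $\{a,b\}$ to $V$.

- Under the stable semantics, (S1) fails at $\{z_1\}$.
- Under the preferred semantics, $D$ has no pair from $V$ to $\{a,b\}$, so (P4) fails at $V$.
- Under the grounded semantics, the cycle $z_1\to a\to z_2\to b\to z_1$ realizes the operator.

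The two theorems also describe incomplete tables, and they identify the attacks that are consistent with an operator.

**Corollary 1** *Under the stable (resp. preferred) semantics:*

1. *A table is realizable iff outcomes can be assigned to its missing states so as to give an operator that satisfies (S1)–(S3) (resp. (P1)–(P4)).*
2. *For a realizable operator, $C$ (resp. $D$) is the greatest of the relations $R|_B$ over all realizations $\langle A,R\rangle$.*

### 4.3 Operators under the Grounded Semantics

Every finite set is the grounded extension of some framework, so a single outcome is essentially unconstrained. Operators behave very differently.

**Theorem 3** *Deciding whether an operator is realizable under the grounded semantics is NP-complete, even when $I=\varnothing$.*

Hence, unless P = NP, no postulates that can be checked in polynomial time characterize the grounded operators. The hardness does not come from missing information, since the input gives the outcome at every state.

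### 4.4 Iterated Addition

**Theorem 4** *Consider the problem of deciding whether a history of length $k$ is realizable.*

1. *Under the stable semantics, it is polynomial for $k\le3$ and NP-complete for each fixed $k\ge4$.*
2. *Under the preferred semantics, it is polynomial for $k\le2$ and NP-complete for each fixed $k\ge3$.*
3. *Under the grounded semantics, it is polynomial for each fixed $k$. It is NP-complete when $k$ is part of the input, even if $|B\setminus V|=3$.*

The contrast with Theorems 1 and 2 has a simple cause. In an operator, the failure of a set can be traced to one elementary change, which identifies an argument responsible for it. A history may show only that one of two arguments is responsible, and these alternatives can encode a colouring problem.

### 4.5 Synthesis of the Results

| Semantics | Operators | Histories of length $k$ |
|---|---|---|
| Stable | polynomial, by (S1)–(S3) | polynomial for $k\le3$; NP-complete for fixed $k\ge4$ |
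| Preferred | polynomial, by (P1)–(P4) | polynomial for $k\le2$; NP-complete for fixed $k\ge3$ |
| Grounded | NP-complete | polynomial for fixed $k$; NP-complete for unbounded $k$ |

Table 1: Complexity of realizability for explicitly given tables

## 5. Discussion and Future Works

The starting point of this paper is the work of Cayrol et al. (2010). Further laws of change were proved by Boella, Kaci, and van der Torre (2009), Baumann and Brewka (2010), and Rienstra, Sakama, and van der Torre (2015). The invariance behind Proposition 1 is an elementary law of the same kind. Theorems 1 and 2 add completeness: within our model, every constraint on outcomes follows from the postulates.

The closest technical work is that of Dunne, Dvořák, Linsbichler, and Woltran (2015), who characterized the sets of extensions of a single framework. This is the case $V=I=\varnothing$ of our problem. We borrow two of their ideas: placing attacks between arguments that never occur together, and using self-attacking arguments to remove unwanted sets. Their attacks between accepted arguments can be taken symmetric. In our setting the direction of an attack can be revealed by a change, and one relation must serve all states. Linsbichler, Pührer, and Strass (2016) study three-valued realizability without auxiliary arguments, and Niskanen, Wallner, and Järvisalo (2019) study the synthesis of a framework from examples. Both concern a framework that does not change.

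Three other lines of work involve several outcomes at once.

- Diller, Haret, Linsbichler, Rümmele, and Woltran (2018) prove representation theorems for revision in the style of belief change. Their revised framework is chosen to have the desired extensions, and need not arise from the original one by a prescribed operation on the graph.
- Giacomin, Linsbichler, and Woltran (2016) characterize the input/output functions that frameworks can compute. They observe designated output arguments, whereas we observe entire extensions.
- A suitable framework together with $V$ and $I$ is an incomplete framework in the sense of Baumeister, Neugebauer, Rothe, and Schadrack (2018), and the $G_s$ are its completions. Theorems 1 and 2 can therefore be read as describing the possible maps from completions to extensions.

Recovering a relation from the choices made on different sets is the theme of revealed preference theory (e.g., Wilson, 1970). Postulate (P3) adapts Gilmore's criterion for conformal hypergraphs (see Berge, 1989). Our reductions for the grounded semantics use graph partition problems in the spirit of Pitt and Valiant (1988).

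Two questions remain open here. First, our stable and preferred realizations may have exponentially many auxiliary arguments, although their existence is decided in polynomial time. It would be useful to know when small realizations exist. Second, our proof that grounded histories of fixed length are tractable is non-constructive, and explicit postulates for them are still to be found.

## Appendix A. Proofs

**Guards.** Let $a\in B$, and let $\mathcal U$ be a possibly empty family of subsets of $B$ that is closed under supersets. To *guard $a$ by $\mathcal U$* is to add, for each $Y\subseteq B$ with $Y\notin\mathcal U$, a new auxiliary argument that attacks itself and $a$, and is attacked by all members of $B\setminus Y$.

A set $X\subseteq B$ attacks all these arguments iff $X\in\mathcal U$. Indeed, if $X\in\mathcal U$, then $X$ is included in no such $Y$. If $X\notin\mathcal U$, take $Y=X$. The new arguments belong to no conflict-free set.

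The following notions let us ignore auxiliary arguments under the stable and preferred semantics. Let $\langle B,Q\rangle$ be suitable. A set $X$ is *predicted by $Q$ at $s$* if:

- (stable semantics) $X$ is a stable extension of $Q_s$ and includes a listed set;
- (preferred semantics) $X$ is admissible in $Q_s$ and is a union, possibly empty, of listed sets.

A set is *covered at $s$* if it is included in a member of $\mathbf E(s)$. The relation $Q$ is *sound* if, for every state $s$, every member of $\mathbf E(s)$ is predicted at $s$. A *surplus* is a pair $(s,X)$ such that $X$ is predicted but not covered at $s$. For sound $Q$ under the stable semantics, a set that is predicted and covered at $s$ belongs to $\mathbf E(s)$, because distinct stable extensions are incomparable.

**Lemma 1** *Consider the stable or the preferred semantics. In the second case, assume that the members of each $\mathbf E(s)$ are pairwise incomparable. Then $Q=R|_B$ for some realization $\langle A,R\rangle$ iff $Q$ is sound and has no surplus. In that case, the realization can be chosen so that every auxiliary argument attacks itself.*

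**Proof of Lemma 1:** Let $G=\langle A,R\rangle$ be a realization. Clearly $R|_B$ is sound. Auxiliary arguments are present at all states, and all attacks involving them are fixed. A listed set attacks every auxiliary argument in the stable case, and each of its auxiliary attackers in the preferred case. So a set predicted at $s$ is stable, respectively admissible, in $G_s$. It is therefore covered.

Conversely, let $Q$ be sound with no surplus, and extend $\langle B,Q\rangle$ to a framework $G$ as follows.

In the stable case, for every $Y\subseteq B$ that includes no listed set, add a self-attacking argument attacked by all members of $B\setminus Y$. As for guards, a set attacks all these arguments iff it includes a listed set. So the stable extensions of $G_s$ are the sets predicted at $s$, and these form $\mathbf E(s)$.

In the preferred case, guard each $a\in B$ by the family of sets that include a listed set containing $a$. A set attacks all its auxiliary attackers iff it is a union of listed sets. So the admissible sets of $G_s$ are the sets predicted at $s$. By soundness, absence of surplus and incomparability, the maximal ones form $\mathbf E(s)$. □

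### Proofs Related to Section 3.2

**Proof of Proposition 1:** Let $G=\langle A,R\rangle$ be a realization and $(a,b)\in R|_B$. By suitability, this pair is not in $I$ and is not a self-attack in $V$. No listed set contains both $a$ and $b$, since extensions are conflict-free.

Let $(s,s')$ be an elementary change that concerns $b$, and let $a\in T\in\mathbf E(s)$. Consider any $Y$ with $T\subseteq Y\subseteq A$. If $b\in Y$, then $Y$ is a conflict-free set of neither $G_s$ nor $G_{s'}$. Suppose $b\notin Y$. The two frameworks differ only in $b$ and its attacks, and $Y$ attacks $b$ whenever $b$ is present. So $Y$ is admissible, or stable, in one framework iff it is so in the other. Hence $T\in\mathbf E(s')$ under either semantics. This proves $(a,b)\in C$.

Under the preferred semantics, $R|_B$ is answerable because extensions are admissible. So $R|_B\subseteq D$. □

### Proofs Related to Sections 4.1 and 4.2

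**Proof of Theorem 1:**

*Necessity.* Let $G=\langle A,R\rangle$ be a realization. Listed sets are conflict-free in $\langle B,C\rangle$, and $R|_B\subseteq C$. This gives (S1).

For (S2), suppose that $S$ satisfies the hypotheses but is lost. It is conflict-free in $C_{s'}$, hence in $G_{s'}$. So it fails to attack some argument $b\notin S$ of $G_{s'}$. As $S$ is stable in $G_s$, the change adds $b$ or removes an attack on $b$. Thus $C$ has no pair from $S$ to $b$. The state $s'$ has no optional attack from $S$ to $b$ either. This contradicts the stability of $S$ in $C_{s'}$.

For (S3), let $S\in\mathbf E(s)$. Add $b$ to $s$ if $b\in V$, and remove all optional attacks inside $S\cup\{b\}$. At the resulting state $r$, the set $S\cup\{b\}$ is conflict-free in $G_r$, because $R|_B\subseteq C$. It attacks every other argument of $G_r$, because $S$ does. So it is listed.

*Sufficiency.* By (S1), $C$ is sound. Let $X$ be predicted by $C$ at $s$. It includes a listed set, so repeated use of (S3) shows that $X\in\mathbf E(r)$ for some $r$. By (S1), $X$ is stable in $C_r$. Move from $r$ to $s$ by elementary changes, in this order:

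1. remove the arguments in $r\setminus s$;
2. add the attacks in $s\setminus r$;
3. add the arguments in $s\setminus r$;
4. remove the attacks in $r\setminus s$.

No step removes a member of $X$ or adds an attack inside $X$. During the first two phases, $X$ keeps its attacks on all remaining arguments. During the last two, every argument present belongs to $B_s$, and every optional attack of $s$ is in the state. So $X$ is stable in $C_q$ at every intermediate state $q$. By (S2), $X\in\mathbf E(s)$. Thus $C$ has no surplus, and Lemma 1 gives a realization.

The relation $C$ can be computed, and the three postulates checked, directly in polynomial time. □

The main step for the preferred semantics is the following repair lemma.

**Lemma 2** *Let $G$ realize an operator under the preferred semantics. Let $X$ be a union of listed sets that is a conflict-free set of $G_s$. Let $W$ be the set of attackers of $X$ in $G_s$ that $X$ does not attack. Then $X$ is admissible in $G_r$ for some state $r$ that is joined to $s$ by a sequence of elementary changes, each of which concerns a member of $W$.*

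**Proof of Lemma 2:** Note that $W\cap X=\varnothing$. Obtain $r$ from $s$ as follows. Remove each $b\in W\cap V$. For each $b\in W\setminus V$, remove all optional attacks from $b$ to $X$, and add all optional attacks from $X$ to $b$. Then $X$ is conflict-free in $G_r$, gains no attacker, and still attacks its attackers outside $W$.

Suppose that $b\in W$ attacks $X$ in $G_r$. Then $b\notin V$, and $b$ has a fixed attack on some listed set $S\subseteq X$. Choose $q$ with $S\in\mathbf E(q)$. The argument $b$ attacks $S$ in $G_q$, so $S$ attacks $b$ there. Whether this reply is fixed or optional, it is present in $G_r$. □

**Proof of Theorem 2:**

*Necessity.* Let $G=\langle A,R\rangle$ be a realization, so that $R|_B\subseteq D$.

For (P1), only admissibility needs proof. A set $S\in\mathbf E(s)$ is conflict-free in $D_s$, since it is conflict-free in $G_s$ and $D\subseteq C$. It replies to the attacks in $D$ because $D$ is answerable. It replies to the optional attacks because it does so in $G_s$.

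Next, let $X$ be a union of listed sets that is conflict-free in $G$. Apply Lemma 2 at the state $V$, where $G_V=G$. Then $X$ is admissible at some state, so it is included in a listed set. This proves (P2). It also proves (P3). Indeed, let $X$ be the union of the listed sets that are included in at least two of $T_1,T_2,T_3$. Any two elements of $X$ lie in a common $T_i$, so $X$ is conflict-free in $G$.

For (P4), let $X$ be a union of listed sets that is admissible in $D_s$, and suppose that it is not covered at $s$. It is conflict-free in $G_s$, so we can take $W$ and $r$ as in Lemma 2. The set $X$ is covered at $r$. Hence the sequence from $r$ to $s$ contains a change $(q,q')$ such that $X$ is covered at $q$ but not at $q'$. Some superset of $X$ is lost in this change, which concerns some $b\in W$. Therefore $C$, and so $D$, has no pair from $X$ to $b$.

Since $b\in W$, the state $s$ has no optional attack from $X$ to $b$. But $b$ is named and attacks $X$ in $G_s$, hence in $D_s$. This contradicts the admissibility of $X$ in $D_s$.

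*Sufficiency.* By (P1), $D$ is sound. We claim that a union $S_1\cup\dots\cup S_m$ of listed sets that is conflict-free in $\langle B,D\rangle$ is included in a listed set. For $m\le2$, this follows from (P1) and (P2). For $m\ge3$ and $i=1,2,3$, induction gives a listed set $T_i$ that includes all $S_j$ with $j\ne i$. Each $S_j$ is included in at least two of the $T_i$, so (P3) proves the claim.

By the claim and (P4), every set predicted by $D$ at $s$ is covered at $s$. Lemma 1 gives a realization.

*Complexity.* Only (P4) is not immediate. Fix a state $s$ and a listed set $T$. Choose one endpoint of each attack in $s\cap I$, and delete the chosen arguments from $T\cap B_s$. There are at most $2^{|I|}$ choices, which is at most the number of states. Each resulting set $Y$ is conflict-free in $D_s$. Every conflict-free set of $D_s$ that is included in $T$ is included in some such $Y$.

The predicted subsets of $Y$ are closed under union. The largest is found by starting from $Y$ and repeatedly deleting any element that lies in no listed subset of the current set, or that the current set does not defend in $D_s$. Postulate (P4) holds iff, for all $s$, $T$ and $Y$, this largest set is covered at $s$. □

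**Proof of Corollary 1:** By Lemma 1, a realizable table has a realization whose auxiliary arguments attack themselves. Its extensions at every $s\subseteq V\cup I$ are subsets of $B_s$. They form an operator that extends the table, and this operator satisfies the postulates. Conversely, a realization of such an operator realizes the table.

The second item follows from Proposition 1, since the realizations constructed above have $R|_B=C$ and $R|_B=D$ respectively. □

### Proofs Related to Section 4.3

**Lemma 3** *Let $G'$ be obtained from $G$ by adding an argument $z$ and attacks involving $z$. Let $S$ and $S'$ be the grounded extensions of $G$ and $G'$. If $S\not\subseteq S'$, then $S'$ does not attack $z$, and $z$ attacks some $a\in S\setminus S'$ that is defended in $G$ by $S\cap S'$.*

**Proof of Lemma 3:** Let $\mathcal F$ refer to $G$. Take the least $i$ with $\mathcal F^{i+1}(\varnothing)\not\subseteq S'$, and take $a\in\mathcal F^{i+1}(\varnothing)\setminus S'$. The set $\mathcal F^i(\varnothing)\subseteq S\cap S'$ defends $a$ in $G$. Since $S'$ does not defend $a$ in $G'$, the argument $z$ attacks $a$ and is not attacked by $S'$. □

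**Lemma 4** *Realizability of change tables under the grounded semantics is in NP.*

**Proof of Lemma 4:** Let $G$ be a realization, and write $\mathbf E(s)=\{S_s\}$. For each state $s$ and each $a\in B_s\setminus S_s$, select an attacker of $a$ in $G_s$ that $S_s$ does not attack. Delete the auxiliary arguments that were never selected, and make the other auxiliary arguments attack themselves.

In the new framework at $s$, the original iteration still derives all of $S_s$, since no named argument has gained an attacker. The conflict-free set $S_s$ defends no self-attacking argument. By the selection, it defends no named argument outside $S_s$. So it is still the grounded extension. We have obtained a realization of polynomial size, which can be guessed and checked. □

**Proof of Theorem 3:** Membership is Lemma 4. For hardness, we use the following NP-complete problem (Cerioli et al., 2008): given a cubic graph $\Gamma$ with $n$ vertices and an integer $1\le m\le n$, can the vertices be partitioned into at most $m$ cliques? Put $\ell=\lceil\log_2n\rceil$. To keep the operator of polynomial size, we may use only $O(\ell)$ optional arguments.

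*Encoding the graph.* Give the vertices distinct names of $\ell$ bits. Colour them greedily with ten colours, so that vertices at distance one or two have different colours. In the subgraph induced by any two colours, every component is a vertex or an edge.

Let $Z$ consist of a block of $\ell$ positions for each of the 45 pairs of colours, and of two further elements $z^+$ and $z^-$. In each block whose pair contains its colour, a vertex $v$ writes the least name in its component of the corresponding subgraph. Let $Y_v$ consist of $z^+$ and the positions where $v$ writes 1. Let $N_v$ consist of $z^-$ and the positions where $v$ writes 0. These two sets are disjoint and non-empty.

Two distinct vertices write in at least one common block, and they write the same name in a common block iff they are adjacent. Thus
$$u=v\ \text{ or }\ uv\text{ is an edge}\iff Y_u\cap N_v=Y_v\cap N_u=\varnothing.\tag{1}$$

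*The operator.* Take a set $P$ of $2\ell$ new arguments, and distinct $\ell$-element subsets $P_v\subseteq P$, one for each vertex. Let $V=P\cup Z$ and $I=\varnothing$. The other named arguments are an argument $c_v$ for each vertex $v$, an argument $d$, and a set $K$ of $2m$ arguments. At a state $s$, put $p=s\cap P$ and prescribe the following extension:

- if $|p|>\ell$, the set $p\cup\{c_v: v\text{ a vertex}\}\cup\{d\}\cup K$;
- if $p=P_v$ and $s$ is disjoint from $Y_v$ or from $N_v$, the set $p\cup\{c_v\}\cup K$;
- if $p=P_v$ and $s$ meets both $Y_v$ and $N_v$, the set $p\cup\{c_v\}$;
- otherwise, the set $p$.

There are $2^{47\ell+2}$ states, which is polynomial in $n$.

*From a partition to a realization.* Let $W_1,\dots,W_m$ be cliques, possibly empty, that partition the vertices. Write $K=\{a_1,b_1,\dots,a_m,b_m\}$, and use the following attacks:

- for $v\in W_j$, every member of $Y_v$ attacks $a_j$, and every member of $N_v$ attacks $b_j$;
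- $c_v$ attacks every member of $Z\setminus(Y_v\cup N_v)$;
- every member of $K\cup\{d\}$ attacks every member of $Z$.

Guard the members of $Z$ by the empty family, so that they are never accepted. Guard $d$ by the condition $|X\cap P|>\ell$. Guard $c_v$ by the condition that $P_v\subseteq X$ or $|X\cap P|>\ell$. Guard $a_j$ and $b_j$ by the condition that $X$ meets $K\cup\{d\}\cup\{c_v:v\in W_j\}$.

At a state $s$, the iteration of $\mathcal F$ first accepts $p$. If $|p|>\ell$, it then accepts $d$ and all $c_v$, and then $K$. If $|p|\le\ell$ and $p$ is none of the $P_v$, it stops at $p$.

Suppose that $p=P_v$ with $v\in W_j$. Then $c_v$ is accepted, and the only members of $K$ whose guards are satisfied are $a_j$ and $b_j$. By (1), the attackers of $a_j$ in $Z$ that $c_v$ does not attack are exactly the members of $Y_v$. The same holds for $b_j$ and $N_v$. So a member of $K$ is accepted next iff $s$ is disjoint from $Y_v$ or from $N_v$. If one is accepted, all of $K$ follows. The operator is therefore realized.

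*From a realization to a partition.* Let $G$ be any realization. Fix a vertex $v$, and put $M=P_v\cup\{c_v\}$. For $y\in Y_v$ and $y'\in N_v$, the extension at $P_v\cup\{y,y'\}$ is $M$, and it becomes $M\cup K$ when either $y$ or $y'$ is removed. By Lemma 3, $M$ attacks no member of $Y_v\cup N_v$.

At $s=P_v\cup(Z\setminus Y_v)$ the extension is $M\cup K$, and adding any $y\in Y_v$ reduces it to $M$. By Lemma 3, some $\alpha(v)\in K$ is defended by $M$ in $G_s$. Every $y\in Y_v$ attacks $\alpha(v)$, since otherwise $M$ would defend $\alpha(v)$ at $s\cup\{y\}$. No member of $N_v$ attacks $\alpha(v)$, since these arguments are present at $s$ and are not attacked by $M$. Symmetrically, some $\beta(v)\in K$ is attacked by all members of $N_v$ and by no member of $Y_v$.

By (1), vertices with the same value of $\alpha$ form a clique, and likewise for $\beta$. The argument $z^+$ attacks every value of $\alpha$ and no value of $\beta$. So the two images are disjoint subsets of $K$, and one of them has at most $m$ elements. This gives the required partition. □

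### Proofs Related to Section 4.4

Under the preferred semantics, we first reject any history in which some $\mathbf E_t$ has two distinct comparable members. Lemma 1 then applies.

**Lemma 5** *Fix $k$, and consider the stable or the preferred semantics. Given a history of length $k$ and a sound relation $Q$, one can find in polynomial time a surplus of least stage, or establish that there is none.*

**Proof of Lemma 5:** We examine the stages $t$ in increasing order.

*Stable semantics.* By soundness, a listed set $S$ attacks in $Q$ every member of $B\setminus(V\cup S)$. So every predicted set has the form $S\cup U$, with $S$ listed and $U\subseteq V$. All these sets can be tested.

*Preferred semantics.* Call *seed* a union of at most $k$ listed sets that is predicted at $t$. For a seed $X_0$, let $\mathcal L(X_0)$ be the family of listed sets $S$ such that $X_0\cup S$ is predicted at $t$.

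Every predicted set $X$ is the union of some seed $X_0$ and of members of $\mathcal L(X_0)$. To see this, for each $z\in V$ that $X$ attacks in $Q_t$, choose a listed subset of $X$ that attacks $z$. Let $X_0$ be the union of the chosen sets. Any union of listed sets lying between $X_0$ and $X$ is admissible in $Q_t$: it replies to its attackers outside $V$ by soundness, and to those in $V$ through $X_0$.

For each seed $X_0$, test whether the following sets are covered at $t$:

1. $X_0$, and each conflict-free set $X_0\cup S\cup S'$ with $S,S'\in\mathcal L(X_0)$;
2. for all $T_1,T_2,T_3\in\mathbf E_t$ that include $X_0$, the union of $X_0$ and of those members of $\mathcal L(X_0)$ that are included in at least two of the $T_i$.

There are polynomially many tests. Each tested set is a conflict-free union of predicted sets; in item 2, this is because any two of its elements lie in a common $T_i$. So a failed test gives a surplus. If all tests succeed, the induction on $m$ in the proof of Theorem 2 shows that every conflict-free set $X_0\cup S_1\cup\dots\cup S_m$ with all $S_j\in\mathcal L(X_0)$ is covered at $t$. There is then no surplus at $t$. □

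**Proof of Theorem 4, items 1 and 2:** For fixed $k$, membership in NP follows by guessing $Q$ and using Lemmas 1 and 5. The two algorithms below accept only when they find a sound relation without surplus, so they accept only realizable histories. They delete a pair in every round that does not end the run, so they take polynomial time. We must show that they accept every realizable history.

*Preferred semantics, $k\le2$.* Start with $Q=C$ and repeat the following round. Replace $Q$ by its largest answerable subset, which is sound because $I=\varnothing$. Accept if there is no surplus. Otherwise, take a surplus $(t,X)$ of least stage and delete all pairs from $X$ to $z_1$. Reject if there is no such pair.

Let $G=\langle A,R\rangle$ be a realization. We show that $R|_B\subseteq Q$ is preserved and that the algorithm does not reject. Taking the largest answerable subset preserves the inclusion, since $R|_B$ is answerable.

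The set $X$ is conflict-free in $G_t$ but not admissible there. Being a union of listed sets, it replies to all its attackers outside $V$. So some $z_j\notin X$ with $j\le t$ attacks $X$ in $G$, and $X$ does not attack $z_j$ in $G$. Since $X$ is admissible in $Q_t$, it does attack $z_j$ in $Q$.

Suppose that $j=t$. Then $X$ is predicted at $t-1$, hence covered at $t-1$. So a superset of $X$ is lost when $z_t$ is added, and $C$ has no pair from $X$ to $z_t$. This is a contradiction. Thus $j<t\le2$, that is, $j=1$. The round therefore deletes at least one pair, and it deletes no pair of $R$.

*Stable semantics, $k\le3$.* Make one run from $Q=C$ and, if $k=3$, a second run from $Q=C\setminus\{(z_3,z_1)\}$. In each round, abandon the run if $Q$ is not sound. Otherwise, accept if there is no surplus. If there is one, take a surplus $(t,X)$ of least stage, let $j$ be the largest index with $j<t$ and $z_j\notin X$, and delete all pairs from $X$ to $z_j$. Abandon the run if there is no such index or no such pair.

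Let $G=\langle A,R\rangle$ be a realization. One of the runs starts with $R|_B\subseteq Q$, and with $(z_3,z_1)\in Q$ only if $(z_3,z_1)\in R$. We show that this run preserves both properties and is not abandoned. Soundness follows from $R|_B\subseteq Q\subseteq C$.

The set $X$ is conflict-free in $G_t$. It includes a listed set, so it attacks every argument outside $X\cup V$. As it is not stable in $G_t$, it fails to attack some $z_i\notin X$ with $i\le t$. Suppose that $z_t\notin X$. Then $X$ is predicted at $t-1$, so $X\in\mathbf E_{t-1}\setminus\mathbf E_t$. Hence $C$ has no pair from $X$ to $z_t$, contrary to the stability of $X$ in $Q_t$. So $z_t\in X$ and $i<t$.

We claim that $i=j$. This is immediate unless $t=3$ and $X\cap V=\{z_3\}$. In that case, it suffices to show that $X$ attacks $z_1$ in $G$. This holds if $(z_3,z_1)\in Q$. Otherwise, $S=X\setminus\{z_3\}$ attacks $z_1$ in $Q$. Let $L\subseteq X$ be listed. It does not contain $z_3$, since otherwise $L\in\mathbf E_3$ and so $L=X$. It attacks every member of $B\setminus(V\cup L)$, so $L=S$. Thus $S$ is stable at some stage and is disjoint from $V$, which gives $S\in\mathbf E_0$. Since $C$ has a pair from $S$ to $z_1$, we also have $S\in\mathbf E_1$. So $S$ attacks $z_1$ in $G$, and the claim follows.

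Hence $X$ attacks $z_j$ in $Q$ but not in $G$. The round deletes at least one pair, and it deletes no pair of $R$.

*A colouring problem.* Set Splitting asks whether the elements of a hypergraph can be coloured with two colours so that no hyperedge is monochromatic. It is NP-complete (Garey & Johnson, 1979). We may assume that every hyperedge has at least two elements and that every element lies in a hyperedge.

Form a graph $\Gamma$ whose vertices are the elements $u$ and the pairs $(e,u)$, where $e$ is a hyperedge and $u\in e$. Join $u$ to $(e,u)$, and join any two pairs with the same $e$. The family $\mathcal M$ of maximal cliques consists of the sets $\{u,(e,u)\}$ and $\{(e,u):u\in e\}$. Call a colouring $\chi$ of $\Gamma$ with colours 1 and 2 *good* if no member of $\mathcal M$ is monochromatic. A good colouring gives $(e,u)$ the colour opposite to that of $u$, so one exists iff the instance is positive.

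Obtain a graph $\Delta$ by attaching a new path $x,x',x''$ to each vertex $x$ of $\Gamma$. Put $K_x=\{x,x'\}$, and let $\mathcal N$ consist of the members of $\mathcal M$ and the sets $\{x',x''\}$. The maximal cliques of $\Delta$ are the sets $K_x$ and the members of $\mathcal N$. Every vertex of $\Delta$ lies in a member of $\mathcal N$.

Given a good colouring $\chi$, define the following *basic attacks*:

- distinct non-adjacent vertices of $\Delta$ attack each other;
- each vertex $x$ of $\Gamma$ attacks $z_{3-\chi(x)}$;
- each $x''$ attacks $z_1$ and $z_2$.

A maximal clique of $\Delta$ then attacks both $z_1$ and $z_2$ iff it belongs to $\mathcal N$.

*Preferred semantics, $k=3$.* Let $B\setminus V$ consist of the vertices of $\Delta$ and an argument $p$. Add $z_1,z_2,w$ in this order, and prescribe
$$\mathbf E_0=\{\{p\}\},\qquad\mathbf E_1=\mathbf E_2=\{\varnothing\},$$
$$\mathbf E_3=\{K_x\cup\{w\}:x\in\Gamma\}\ \cup\ \{N\cup\{w,p\}:N\in\mathcal N\}.$$

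Given a good colouring, take the basic attacks and let $z_1$ and $z_2$ attack $p$. Guard $z_1$ and $z_2$ by the empty family, and guard each vertex of $\Delta$ by the condition $w\in X$. Before $w$ is added, no vertex of $\Delta$ can be accepted, which gives $\mathbf E_0$, $\mathbf E_1$ and $\mathbf E_2$. At stage 3, a non-empty admissible set consists of $w$, a possibly empty clique, and possibly $p$, where $p$ is allowed iff the clique attacks both $z_1$ and $z_2$. This gives $\mathbf E_3$.

Conversely, let $G$ be a realization and $x$ a vertex of $\Gamma$. Any two elements of $Y=K_x\cup\{w,p\}$ lie in a common listed set, so $Y$ is conflict-free. Since $K_x\cup\{w\}$ is a preferred extension of $G_3$, some attacker of $p$ is not attacked by $Y$. This attacker is not $w$. It is not in $G_0$ either, since $\{p\}$ is admissible there. So it is $z_i$ for some $i\in\{1,2\}$. Choose such an $i$ and put $\chi(x)=i$.

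If some $M\in\mathcal M$ had only the colour $i$, then $z_i$ would attack $p$, and no member of $M\cup\{w,p\}$ would attack $z_i$. This contradicts $M\cup\{w,p\}\in\mathbf E_3$. So $\chi$ is good.

*Stable semantics, $k=4$.* Let $B\setminus V$ be the vertex set of $\Delta$, and let $\mathcal K$ be the family of its maximal cliques. Add $y,z_1,z_2,w$ in this order, and prescribe
$$\mathbf E_0=\mathcal K,\qquad\mathbf E_1=\mathbf E_2=\mathbf E_3=\{K\cup\{y\}:K\in\mathcal K\},\qquad\mathbf E_4=\{N\cup\{w\}:N\in\mathcal N\}.$$

Given a good colouring, take the basic attacks. Let $z_1$ and $z_2$ attack all vertices of $\Delta$, let $y$ attack $z_1$ and $z_2$, and let $w$ attack $y$. Add one self-attacking auxiliary argument that is attacked by all vertices of $\Delta$. Every stable extension then contains a vertex of $\Delta$, so it excludes $z_1$ and $z_2$ and meets $\Delta$ in a maximal clique. At stage 0, every maximal clique is stable. At stages 1 to 3, the extensions contain the unattacked argument $y$, and every maximal clique is again possible. At stage 4, they contain $w$ and not $y$, and the possible cliques are those that attack both $z_1$ and $z_2$. So the history is realized.

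Conversely, let $G$ be a realization. By $\mathbf E_1$, no vertex of $\Delta$ attacks $y$. By $\mathbf E_4$, it follows that $w$ attacks $y$. For a vertex $x$ of $\Gamma$, any two elements of $K_x\cup\{w\}$ lie in a common listed set, so this set is conflict-free. It attacks $y$ and every argument of $G_0$ outside $K_x$. As it is not in $\mathbf E_4$, it fails to attack some $z_i$. Choose such an $i$ and put $\chi(x)=i$.

If some $M\in\mathcal M$ had only the colour $i$, then $M\cup\{w\}\in\mathbf E_4$ would not attack $z_i$, which is impossible. So $\chi$ is good.

*Larger $k$.* Append a step that adds a new argument $z$, with $\mathbf E_{k+1}=\{S\cup\{z\}:S\in\mathbf E_k\}$. A realization of the old history extends to the new one by making $z$ isolated. A realization of the new history restricts to the old one. So hardness passes to every larger length. □

**Proof of Theorem 4, item 3:** We may assume that every $\mathbf E_t$ is a singleton.

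*Fixed $k$.* The *type* of a named argument is the set of stages at which it is accepted. Up to renaming, a history is determined by the types of $z_1,\dots,z_k$ and by the number of members of $B\setminus V$ of each type. Fix the types of the $z_j$ and the set of types that occur in $B\setminus V$. There are finitely many such cases.

In a realization $\langle A,R\rangle$, any $a\in B\setminus V$ can be duplicated. Add a copy $a'$, let $\pi$ send $a'$ to $a$ and fix $A$, and let $u$ attack $v$ iff $(\pi(u),\pi(v))\in R$. At every stage, the new defence function maps $\pi^{-1}(X)$ to $\pi^{-1}(\mathcal F(X))$. So the new grounded extension is the preimage of the old one.

In each case, the realizable vectors of counts therefore form an upward closed subset of some $\mathbb N^h$. By Dickson's lemma (Dickson, 1913), such a set has finitely many minimal elements. Comparing the input with these finitely many vectors decides realizability in polynomial time.

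*Unbounded $k$.* Membership is Lemma 4. We reduce from graph 3-colourability (Garey & Johnson, 1979). Given a graph on $\{1,\dots,n\}$, let $K=B\setminus V$ consist of three arguments, which serve as colours. Add
$$y_1,z_1,\dots,y_n,z_n,r_1,\dots,r_n$$
in this order. Prescribe the following extensions:

- initially, $\varnothing$;
- after $y_v$, the set $\{y_v\}\cup K$;
- after $z_v$, the set $\{y_v\}$;
- after $r_v$, the set $S_v=\{r_v,y_v\}\cup\{z_u:u<v,\ uv\text{ an edge}\}$.

Suppose that this history is realized. By Lemma 3, $z_v$ attacks some $\chi(v)\in K$ that is defended by $\{y_v\}$ just before $z_v$ is added. Let $uv$ be an edge with $u<v$. Then $z_u$ is present at that stage, and $y_v$ does not attack it, since both lie in $S_v$. So $z_u$ does not attack $\chi(v)$. As it attacks $\chi(u)$, the colouring $\chi$ is proper.

Conversely, let $\chi$ be a proper colouring with values in $K$. Use the following attacks:

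- $z_v$ attacks $\chi(v)$, and every member of $K$ attacks every $z_v$;
- $y_v$ attacks each $y_u$ with $u<v$, and each $z_u$ such that $u<v$ and $uv$ is not an edge;
- $r_v$ attacks every named argument outside $S_v$ that is present when $r_v$ is added.

Guard each $a\in K$ by the condition that $X$ meets $K\cup\{y_v:\chi(v)=a\}$. Guard each $z_v$ by the condition that $X$ contains some $r_u$.

Initially no guard is satisfied by $\varnothing$, so the extension is empty.

After $y_v$ is added, it is unattacked, and it attacks the earlier $y_u$. Every $z_u$ that is present and attacks $\chi(v)$ has $u$ non-adjacent to $v$, so it is attacked by $y_v$. Thus $\chi(v)$ is accepted, and all of $K$ follows. The guards exclude every $z_u$.

After $z_v$ is added, $y_v$ is still unattacked but no longer defends $\chi(v)$. The set $\{y_v\}$ satisfies no other guard, so it is the extension.

Finally, after $r_v$ is added, it is unattacked and attacks all named arguments present outside $S_v$. The set $S_v$ is conflict-free, and $\{r_v\}$ satisfies the guards of its members. So the extension is $S_v$, and the history is realized. □
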